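\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{open}{Open Question}

\begin{document}
\title{Perpetual EF1 in Replicated Markets and with Near-Feasible Supplies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Perpetual EF1}
\institute{}
\maketitle

\begin{abstract}
Items are allocated to $n$ players over $T$ days. The players have different additive valuations, and all items and values are known in advance. We would like the cumulative allocation to be envy-free up to one item (EF1) after every day. This is known to be impossible in general, even for three players.

We show that it is always possible if the supplies need only be respected in expectation. Each player can be given a lottery over entire $T$-day histories, so that \emph{every} combination of outcomes is EF1 after \emph{every} day. This holds for goods or chores when each player takes one item per day, and for mixed items when there is no such constraint.

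Consequently, every instance has a replica with a complete allocation that is EF1 after every day. Replicating the players is unnecessary if some copies may be left over. If each of $T$ items arrives in at least $24\varepsilon^{-2}\ln(4T)$ copies, then EF1 can be kept at all times while allocating a $1-\varepsilon$ fraction of the copies of every item, for any number of players. Our proof uses Scarf's lemma and does not give an efficient algorithm.

Finally, we present a three-player instance whose $k$-fold replica has a complete, perpetually EF1 allocation if and only if $k$ is even. A variant shows that perpetual EF1 can fail when all players rank the items identically, which answers a question of Cookson, Ebadian and Shah.
\end{abstract}

\section{Introduction}
A school places each of its $n$ pupils in one activity per day. Each activity has a few seats, and the programme for the term is fixed in advance. The pupils have different tastes, and every day some of them are disappointed. Can the school ensure that, on every day of the term, no pupil envies what another has received so far by more than a single activity?

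Adams and Segal-Halevi \cite{AS} study this kind of perpetual fairness through sequences of permutations, which say who picks first, second, and so on, on each day. They give a balance condition that guarantees proportionality up to one item (PROP1) after every day, for all valuations at once. The condition can be met for $n\le 12$, but not for any $n>108$. They also point out that the problem is easy when the players share one known numeric valuation: if poorer players pick earlier, then the allocation is even EF1 after every day.

When valuations differ there may be no poorest player, since envy can run in a cycle. In a one-shot problem we would rotate the bundles along the cycle. Here a rotation rewrites the past, and may destroy fairness on an earlier day. Indeed, when the items vary from day to day, EF1 after every day can be unattainable for three players \cite{HPPZ}. The best general approximation of it that we are aware of in the literature has factor $1/(n-1)$ for goods, and for chores no finite factor is possible \cite{Chen}.

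We show that these obstacles come entirely from the integrality of supply and demand. All our results are for additive valuations and a finite horizon $T$, both known in advance.
\begin{itemize}
\item Our main theorem gives each player a lottery over $T$-day histories. The expected demand for every item equals its supply. Whatever the outcomes are, the envy accumulated by any day vanishes when one day is ignored; for goods or chores this implies EF1. The envy over any interval of days is at most twice the largest one-day difference in value (Theorem~\ref{thm:main}).
\item Hence every instance has a replica in which these guarantees hold with exact supplies (Theorem~\ref{thm:replica}). Without replication, they hold after changing each supply by $O(\sqrt T)$, regardless of the numbers of players and items (Theorem~\ref{thm:near}).
\item In the usual temporal model, where a player need not take exactly one item per day, $O(\varepsilon^{-2}\log T)$ copies of each item suffice for perpetual EF1 with at most an $\varepsilon$ fraction of the copies left over (Corollary~\ref{cor:free}). The players may all be different, and may far outnumber the copies.
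\item With exact supplies, size alone is not enough. There is an instance all of whose odd replicas fail (Theorem~\ref{thm:parity}), and one in which, moreover, all players have the same ranking (Theorem~\ref{thm:ranking}).
\end{itemize}

The idea is to treat a position in today's picking order as a scarce resource, and to award it to those who agree to pick late tomorrow. A player who picks later than another could then have claimed the other's entire past. If she did not, she does not envy it. So in equilibrium envy cycles never form.

Section~\ref{sec:setting} gives the definitions. Sections~\ref{sec:balance}--\ref{sec:round} contain the existence results, and Section~\ref{sec:parity} the non-existence results. Section~\ref{sec:open} lists open questions, and Section~\ref{sec:related} discusses earlier work.

\section{Setting}
\label{sec:setting}
The set of \emph{players} is $N=[n]$ and the set of \emph{days} is $[T]$. Day $t$ has a finite set $M_t$ of \emph{items}. We regard these sets as disjoint, and put $m:=\sum_t|M_t|$. Item $g$ comes in $q_g\ge1$ identical copies, where $\sum_{g\in M_t}q_g=n$ for every $t$. We call $q_g$ the \emph{supply} of $g$. Player $i$ has a value $v_i(g)\in\mathbb R$ for each item. The setting of \cite{AS} is the case in which all supplies are $1$ and the same items recur daily.

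A \emph{history} is an element $h=(h_1,\ldots,h_T)$ of $H:=M_1\times\cdots\times M_T$. A \emph{repeated assignment} gives one history to each player. The \emph{load} $\ell_g$ is the number of players whose history contains $g$. The repeated assignment is \emph{exact} if $\ell_g=q_g$ for all $g$. The \emph{$k$-replica} of an instance has $k$ clones of every player and $kq_g$ copies of every item $g$.

If player $i$ holds $h$, then her \emph{envy} of a history $h'$ over a set $I$ of days is
\[
E_i(h,h';I):=\sum_{t\in I}\bigl(v_i(h'_t)-v_i(h_t)\bigr).
\]
Her largest possible envy over a single day is
$\rho_i:=\max_t\max_{g,g'\in M_t}\bigl(v_i(g')-v_i(g)\bigr)$.
We write $[s,t]$ for $\{s,\ldots,t\}$, which is empty when $s>t$.

\begin{definition}
A set $S\subseteq N\times H$ is called \emph{perpetually fair} if the following hold for all $(i,h),(j,h')\in S$, including those with $i=j$.
\begin{description}
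\item[(F1)] For every $t\in[T]$ there is a set $D$ of at most one day such that $E_i(h,h';[t]\setminus D)\le0$.
\item[(F2)] $E_i(h,h';[s,t])\le2\rho_i$ for all $1\le s\le t\le T$.
\end{description}
A repeated assignment is perpetually fair if its set of player--history pairs is.
\end{definition}

An allocation is \emph{EF1} if the envy of any player towards any other can be eliminated by deleting at most one copy of one item from one of their two bundles \cite{Budish,ACIW}. A sequence of allocations is \emph{perpetually EF1} if the cumulative allocation is EF1 after every day.

\begin{remark}
\label{rem:ef1}
(a) Suppose that, for each player $i$ and day $t$, the values of $v_i$ on $M_t$ are all non-negative or all non-positive. Then (F1) implies perpetual EF1. Indeed, any positive envy is at most $v_i(h'_s)-v_i(h_s)$ for some day $s$ so far. It is eliminated by deleting $h'_s$ in the first case, and $h_s$ in the second.

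(b) For an exact repeated assignment and arbitrary signs, (F1) implies perpetual PROP1 in the sense of \cite{AS} for the given valuations. By exchanging one item, a player reaches the value of the bundle she likes best, and so at least the average value of a bundle.
\end{remark}

\section{Fairness After Every Day: Envy-Balance}
\label{sec:balance}
We first formulate the rule ``poorer players pick earlier'' for players with different valuations. An earlier player should like her own pick at least as much as a later player's pick. A later player should not envy an earlier player's past. We add a third condition to handle intervals that do not start on day $1$.

\begin{definition}
Let $S\subseteq N\times H$. A sequence of $T$ permutations of $S$, one per day, is called \emph{envy-balanced} if the following hold for all distinct $(i,h),(j,h')\in S$ and all $t\in[T]$.
\begin{description}
\item[(E1)] If $(i,h)$ precedes $(j,h')$ on day $t$, then $v_i(h_t)\ge v_i(h'_t)$.
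\item[(E2)] If $(i,h)$ follows $(j,h')$ on day $t$, then $E_i(h,h';[1,t-1])\le0$.
\item[(E3)] If $(i,h)$ follows $(j,h')$ on day $t$, then $E_i(h,h';[s,t-1])\le\rho_i$ for all $s\in[t]$.
\end{description}
\end{definition}

The next lemma is the familiar argument behind envy-graph algorithms \cite{LMMS,BB}.

\begin{lemma}
\label{lem:fair}
If $S$ has an envy-balanced sequence, then $S$ is perpetually fair.
\end{lemma}
\begin{proof}
Fix $(i,h),(j,h')\in S$ and an interval $[s,t]$. We may assume that the two pairs are distinct. If $(i,h)$ precedes $(j,h')$ on all days of $[s,t]$, then $E_i(h,h';[s,t])\le0$ by (E1). Otherwise, let $u$ be the last day of $[s,t]$ on which it follows $(j,h')$. By (E1), the envy over $[u+1,t]$ is at most $0$.

If $s=1$, then the envy over $[1,u-1]$ is at most $0$ by (E2), so (F1) holds with $D=\{u\}$. For any $s$, the envy over $[s,u-1]$ is at most $\rho_i$ by (E3), and day $u$ adds at most $\rho_i$. This gives (F2).
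\qed
\end{proof}

The difficulty lies in (E2), which requires the envy relation to be acyclic before every day. Choosing the permutations one day at a time does not ensure this, so we will choose all of them together.

\section{Existence: Lotteries over Histories}
\label{sec:exist}
A \emph{lottery profile} is a function $x:N\times H\to\mathbb R_{\ge0}$ such that
\begin{equation}
\label{eq:lottery}
\sum_{h\in H}x(i,h)=1\quad(i\in N),\qquad
\sum_{i\in N}\ \sum_{h:\,h_t=g}x(i,h)=q_g\quad(t\in[T],\ g\in M_t).
\end{equation}
Its \emph{support} is the set of pairs $(i,h)$ with $x(i,h)>0$. In this section the supplies may be any positive real numbers that sum to $n$ on each day.

\begin{theorem}
\label{thm:main}
Every instance has a lottery profile $x$ with the following properties.

(a) The support of $x$ has an envy-balanced sequence, and so is perpetually fair.

(b) There is no envy in expectation over the whole horizon: for all $i,j\in N$,
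\[
\sum_{h}x(i,h)\sum_t v_i(h_t)\ \ge\ \sum_h x(j,h)\sum_t v_i(h_t).
\]
\end{theorem}

We use Scarf's lemma \cite{Scarf}, in the form common in matching theory \cite{AF,NV}.

\begin{lemma}[Scarf's lemma]
\label{lem:scarf}
Consider finitely many \emph{resources}, each with a positive capacity, and finitely many \emph{plans}, each using a nonempty set of resources. Suppose that every resource strictly ranks the plans that use it. Then there are weights $y(c)\ge0$ on the plans such that:
\begin{enumerate}
\item For every resource, the total weight of the plans using it is at most its capacity. If equality holds, the resource is called \emph{full}.
\item Every plan $d$ uses a full resource that ranks no plan of positive weight below $d$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
Fix an integer $K\ge1$. We divide each day's picking order into $K$ positions, position $1$ being the earliest. In the last step we let $K$ grow.

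\paragraph{\textbf{Step 1: Plans, resources and rankings.}}
A plan is a triple $c=(i,h,a)$ with $i\in N$, $h\in H$ and $a\in[K]^{T+1}$. For $t\le T$, the number $a_t$ is the player's position on day $t$. The extra coordinate $a_{T+1}$ serves only to prove (b). The \emph{worth} of the plan is $w(c):=\sum_t v_i(h_t)$.

There are three sorts of resources:
\begin{itemize}
\item a \emph{ticket} $(i,b)$ of capacity $1/K$, for each $i\in N$ and $b\in[K]$;
\item each \emph{item} $g$, with capacity $q_g$;
\item a \emph{position} $(t,b)$ of capacity $n/K$, for each $t\in[T]$ and $b\in[K]$.
\end{itemize}
The plan $(i,h,a)$ uses the ticket $(i,a_{T+1})$ and, for every $t\in[T]$, the item $h_t$ and the position $(t,a_t)$.

A ticket prefers plans of larger worth. Every item and every position of day $t$ prefers plans for which the vector
\begin{equation}
\label{eq:key}
\bigl(-a_t,\ a_{t+1},\ a_{t+2},\ \ldots,\ a_{T+1},\ w(c)\bigr)
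\end{equation}
is lexicographically larger. Thus a resource favours those who are early today, and among them, those who will be late in the future. Remaining ties are broken arbitrarily.

Let $y$ be given by Lemma~\ref{lem:scarf}, and call a plan \emph{active} if its weight is positive. Say that a plan $d$ \emph{blocks} if each resource used by $d$ either is not full, or prefers $d$ to some active plan that uses it. By the lemma, no plan blocks.

\paragraph{\textbf{Step 2: All resources are full.}}
The resources form $2T+1$ families: the tickets, the items of each day, and the positions of each day. Every family has total capacity $n$, and a plan is precisely a choice of one resource from every family. If the total weight of all plans were less than $n$, each family would contain a resource that is not full, and these resources would form a blocking plan. So the total weight is $n$, and all resources are full. In particular,
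\[
x^K(i,h):=\sum_{a}y(i,h,a)
\]
is a lottery profile.

\paragraph{\textbf{Step 3: Comparing two active plans.}}
Let $c=(i,h,a)$ and $c'=(j,h',a')$ be active plans with $a_u\ne a'_u$ for all $u\in[T]$. We prove (E1)--(E3) for them, where ``precedes on day $t$'' means $a_t<a'_t$.

For (E1), suppose that $a_t<a'_t$ but $v_i(h'_t)>v_i(h_t)$. Let $d$ be obtained from $c$ by replacing $h_t$ with $h'_t$. It has the same positions as $c$ and a larger worth, so every resource it shares with $c$ prefers $d$ to $c$. Its only other resource is the item $h'_t$, which prefers $d$ to $c'$ because $a_t<a'_t$. So $d$ blocks, a contradiction.

For (E2) and (E3), suppose that $a_t>a'_t$. Let $s<t$; the case $s=t$ is trivial. Let $r$ be the last day before $s$ with $a_r<a'_r$, and put $r=0$ if there is no such day. We build a plan $d$ for player $i$, with the same ticket as $c$, as follows.
\begin{center}
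\begin{tabular}{|l|c|c|}
\hline
\ day $u\in[T]$ & \ position\ \ & \ item\ \ \\
\hline
\ $u<r$ \ or \ $u\ge t$ & $a_u$ & $h_u$\\
\ $u=r$ \ or \ $s\le u<t$\ \ & $a'_u$ & $h'_u$\\
\ $r<u<s$ & $a'_u$ & $h_u$\\
\hline
\end{tabular}
\end{center}
We claim that $w(d)\le w(c)$. Suppose not. Then the ticket prefers $d$ to $c$. We check the resources that $d$ uses on each day $u$, by means of \eqref{eq:key}.

\underline{Case \#1:} $u\ge t$. Both resources are used by $c$. The vectors \eqref{eq:key} of $d$ and $c$ differ only in the worth, so both resources prefer $d$ to $c$.

\underline{Case \#2:} $r\le u<t$. The positions of $d$ and $c'$ agree on days $u,\ldots,t-1$, and on day $t$ the position of $d$ is $a_t>a'_t$. Hence every resource of day $u$ that $d$ shares with $c'$ prefers $d$ to $c'$. This covers the position, and also the item unless $r<u<s$. In that remaining case the item is $h_u$, which is used by $c$. The choice of $r$ gives $a'_u<a_u$, so this item prefers $d$ to $c$.

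\underline{Case \#3:} $u<r$. Both resources are used by $c$. The positions of $d$ and $c$ agree on days $u,\ldots,r-1$, and on day $r$ the position of $d$ is $a'_r>a_r$. So both resources prefer $d$ to $c$.

Thus $d$ blocks, and this contradiction proves the claim. If $r=0$, the claim says that $E_i(h,h';[s,t-1])\le0$. If $r\ge1$, it says that
\[
E_i(h,h';[s,t-1])\le v_i(h_r)-v_i(h'_r)\le\rho_i .
\]
This proves (E3). It also proves (E2), since $s=1$ forces $r=0$.

\paragraph{\textbf{Step 4: Envy in expectation.}}
Let $c=(i,h,a)$ and $c'=(j,h',a')$ be any active plans with $a_{T+1}>a'_{T+1}$. Consider
\[
d=\bigl(i,\ h',\ (a'_1,\ldots,a'_T,a_{T+1})\bigr).
\]
All its items and positions prefer $d$ to $c'$, and it shares its ticket with $c$. As $d$ does not block, $\sum_t v_i(h'_t)\le\sum_t v_i(h_t)$.

Each ticket carries weight exactly $1/K$. For $b=2,\ldots,K$, apply the last inequality to the plans with ticket $(i,b)$ and the plans with ticket $(j,b-1)$. Only the tickets $(i,1)$ and $(j,K)$ are left unpaired. So under $x^K$, player $i$ values $j$'s lottery at most $T\rho_i/K$ above her own.

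\paragraph{\textbf{Step 5: Separating the positions.}}
The lottery profiles form a compact set that does not depend on $K$. Let $x$ be the limit of a convergent subsequence of $(x^K)$. By Step~4, $x$ satisfies (b).

Let $S$ be the support of $x$, and let $2\delta$ be its smallest positive entry. Choose $K$ in the subsequence so large that $x^K(i,h)>\delta$ for all $(i,h)\in S$, and $|S|\,Tn/K<\delta$. Go over the pairs $(i,h)\in S$ one at a time, and select for each an active plan $(i,h,a)$ that shares no position with the plans selected before. This is always possible. The earlier plans use fewer than $|S|\,T$ positions, whose total capacity is less than $\delta$, whereas the plans of the form $(i,h,\cdot)$ have total weight more than $\delta$.

On each day $t$, order $S$ by the day-$t$ positions of the selected plans. By Step~3 these $T$ permutations are envy-balanced. Lemma~\ref{lem:fair} completes the proof of (a).
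\qed
\end{proof}

\section{From Lotteries to Assignments: Replicas and Near-Feasibility}
\label{sec:round}
Let $S$ be the support of the lottery profile in Theorem~\ref{thm:main}. Every choice of histories from $S$ is perpetually fair, so rounding the lotteries costs nothing in fairness. Only the loads need attention.

From now on the supplies are integers, unless stated otherwise. Let $\mathcal P$ be the nonempty polytope of lottery profiles whose support is contained in $S$.

\begin{theorem}
\label{thm:replica}
For every instance there is a positive integer $k_0\le(T+1)^{(n+m)/2}$ such that, for every multiple $k$ of $k_0$, the $k$-replica has an exact and perpetually fair repeated assignment.
\end{theorem}
\begin{proof}
Let $x$ be a vertex of $\mathcal P$. The system \eqref{eq:lottery} has $n+m$ equations with integer right-hand sides, and its matrix is a $0/1$ matrix with $T+1$ ones per column. By Cramer's rule and Hadamard's inequality, the entries of $x$ have a common denominator $k_0\le(T+1)^{(n+m)/2}$. Give the history $h$ to exactly $k\,x(i,h)$ clones of player $i$. The loads are $kq_g$. Fairness holds because $S$ is perpetually fair, which covers comparisons between clones too.
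\qed
\end{proof}

To avoid replication we use vector balancing. Let $\beta(d)$ be the least integer with the following property: any finitely many vectors with entries in $\{-1,0,1\}$, each having at most $d$ nonzero entries, can be given signs so that all entries of the signed sum have absolute value at most $\beta(d)$. The Beck--Fiala theorem \cite{BF} gives $\beta(d)\le2d$. The Koml\'os conjecture, proved in 2026 (see \cite{KL}), states that vectors of Euclidean norm at most $1$ can be signed so that all entries of the sum are bounded by an absolute constant. It gives $\beta(d)=O(\sqrt d)$. Only our $O(\sqrt T)$ bounds depend on this recent result; without it, they become $O(T)$.

\begin{theorem}
\label{thm:near}
Every instance has each of the following.

(a) A perpetually fair repeated assignment with $|\ell_g-q_g|\le\beta(2T)=O(\sqrt T)$ for every item $g$.

(b) For any $\varepsilon\in(0,1)$, a perpetually fair repeated assignment with $|\ell_g-q_g|\le\varepsilon q_g$ for every item $g$ that has $q_g\ge3\varepsilon^{-2}\ln(4m)$.

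(c) An exact repeated assignment that is perpetually fair among a set of at least $n-m$ players.
\end{theorem}
\begin{proof}
(a) We round one binary digit at a time, as in \cite{LSV}. Approximate a point of $\mathcal P$ by a non-negative $x$, supported in $S$, whose entries are multiples of $2^{-p}$ and sum to $1$ for each player. For large $p$ we can ensure that every expected load differs from its supply by less than $1$.

Suppose that $p\ge1$. Each player has an even number of histories whose entries are odd multiples of $2^{-p}$; pair them up. For a pair $h,h'$, the difference between their incidence vectors in $\mathbb R^m$ has at most $2T$ nonzero entries. Choose signs for all these difference vectors as in the definition of $\beta$. In each pair, move weight $2^{-p}$ from one history to the other, in the direction given by its sign. All entries become non-negative multiples of $2^{-(p-1)}$, the support does not grow, and every expected load changes by at most $2^{-p}\beta(2T)$.

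After $p$ such stages, each player has a single history from $S$, and $|\ell_g-q_g|<1+\beta(2T)$. Both sides are integers, so (a) follows.

(b) Draw the players' histories independently from the lotteries. Each $\ell_g$ is a sum of independent $0/1$ variables with mean $q_g$, so the Chernoff bound gives
\begin{equation}
\label{eq:chernoff}
\Pr\bigl[\,|\ell_g-q_g|>\varepsilon q_g\bigr]\le2\exp(-\varepsilon^2q_g/3).
\end{equation}
This is at most $1/(2m)$ for each item in question. Apply the union bound.

(c) A vertex of $\mathcal P$ has at most $n+m$ positive entries. So at least $n-m$ players have a single history with probability $1$. Give them these histories, which use at most $q_g$ copies of each item $g$. On each day, assign the remaining copies to the remaining players arbitrarily.
\qed
\end{proof}

Most work on temporal fair division does not require one item per player per day \cite{HPPZ,ELLNT,CES}. We describe that setting by the following \emph{unconstrained model}. On day $t\in[T]$, some number $q_t$ of copies of a single item arrive. They can be given, on that day, to any players. Values are additive and may have any sign. A day with several different items can be represented by several consecutive days. An allocation is \emph{complete} if all copies are given out.

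\begin{corollary}
\label{cor:free}
Consider any instance of the unconstrained model.

(a) There is a positive integer $k_0$ such that, for every multiple $k$ of $k_0$, the $k$-replica has a complete perpetually EF1 allocation.

(b) There is a perpetually EF1 allocation that leaves at most $2\beta(2T)=O(\sqrt T)$ copies of each item unallocated.

(c) If $\varepsilon\in(0,1)$ and $q_t\ge24\varepsilon^{-2}\ln(4T)$ for all $t$, then there is a perpetually EF1 allocation that leaves at most $\varepsilon q_t$ copies unallocated on each day $t$.
\end{corollary}
\begin{proof}
Given targets $q'_t\ge0$, write $q'_t=nf_t+r_t$, where $f_t$ is an integer and $0\le r_t<n$. Give $f_t$ copies to every player; this does not affect envy. If $r_t>0$, create a day of the repeated assignment setting in which the item has supply $r_t$, and a null item of value $0$ has supply $n-r_t$. The sign condition of Remark~\ref{rem:ef1}(a) holds on each such day. So any perpetually fair repeated assignment yields a perpetually EF1 allocation, provided it uses no more copies than exist.

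For (a), take $q'_t=q_t$ and apply Theorem~\ref{thm:replica}. For (b), take $q'_t=\max\{q_t-\beta(2T),0\}$ and apply Theorem~\ref{thm:near}(a).

For (c), take the real targets $q'_t=(1-\varepsilon/2)q_t$, and draw independently from the lotteries of Theorem~\ref{thm:main}. The number of copies used on day $t$ is a sum of independent $0/1$ variables, some of them constant, with mean $q'_t\ge q_t/2$. As in \eqref{eq:chernoff}, it deviates from $q'_t$ by more than $\varepsilon q'_t/2$ with probability at most $2\exp(-\varepsilon^2q_t/24)\le1/(2T)$. So with positive probability it lies between $(1-\varepsilon)q_t$ and $q_t$ on all days.
\qed
\end{proof}

\section{Exact Supplies: A Parity Obstruction}
\label{sec:parity}
Does Theorem~\ref{thm:replica} hold for all sufficiently large $k$? It does not, even if we ask only for EF1. In this section we use the unconstrained model, and all allocations are complete.

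\begin{theorem}
\label{thm:parity}
There is an instance with three players and positive values whose $k$-replica has a complete perpetually EF1 allocation if and only if $k$ is even.
\end{theorem}

The instance has at most three goods per day, and the allocation we give for even $k$ hands each player at most one good per day. So after padding the days with null items, the theorem also holds for exact repeated assignments.

Call an instance \emph{layered} if, for some number $\Lambda$, its days can be grouped into consecutive \emph{rounds} with the following properties.
\begin{itemize}
\item Each round contains as many goods (counting copies) as there are players, except that the last round may contain fewer.
\item A good of round $r$ is worth $\Lambda r$ plus a non-negative \emph{offset}, which depends on the good and the player.
\item The largest offsets of the rounds sum to less than $\Lambda$.
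\end{itemize}
Replicas of layered instances are layered. Call a set of players \emph{closed} if no player outside it envies a player inside it.

\begin{lemma}
\label{lem:layered}
An allocation of a layered instance is perpetually EF1 if and only if:

(i) no player gets two goods in one round; and

(ii) after each day of a round, the players served so far in that round form a closed set with respect to the bundles held at the start of the round.
\end{lemma}
\begin{proof}
Suppose that (i) first fails in round $r$. Then every player has one good from each earlier round, some player $j$ has at least two goods of round $r$, and some player $i$ has none. After any one deletion, $j$'s bundle is worth at least $\Lambda(1+\cdots+r)$. The bundle of $i$ is worth less than $\Lambda(1+\cdots+(r-1))+\Lambda$. So EF1 fails.

Now assume (i). The most valuable good in any bundle is the latest one. If $i$ has at least as many goods as $j$, then deleting $j$'s latest good (if any) eliminates $i$'s envy, by the same estimates. Otherwise, $j$ has been served in the current round and $i$ has not. Deleting $j$'s latest good then restores the two bundles held at the start of the round. So EF1 is equivalent to (ii).
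\qed
\end{proof}

\begin{table}[t]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{|l|ccc|cc|ccc|cc|c|}
\hline
round & \multicolumn{3}{c|}{1} & \multicolumn{2}{c|}{2} & \multicolumn{3}{c|}{3} & \multicolumn{2}{c|}{4} & 5\\
\hline
item & $P$ & $Q$ & $R$ & $B$ & $B'$ & $X_2$ & $X_3$ & $X_1$ & $Y$ & $Y'$ & $W$\\
copies & 1&1&1&1&2&1&1&1&1&2&1\\
\hline
player 1 & 3&2&0&2&0&20&0&40&10&0&0\\
player 2 & 2&0&1&2&0&40&20&0&10&0&0\\
player 3 & 0&1&0&2&0&0&40&20&10&0&0\\
\hline
\end{tabular}
\medskip
\caption{The instance of Theorem~\ref{thm:parity}. Each column is a day, in order of arrival. A good of round $r$ is worth $1000r$ plus the offset shown.}
\label{tab:parity}
\end{table}

\begin{proof}[of Theorem~\ref{thm:parity}]
The instance in Table~\ref{tab:parity} is layered, with $\Lambda=1000$. In its $k$-replica, call the clones of player $i$ \emph{type $i$}, with indices taken modulo $3$. Type $i$ has offsets $40,20,0$ for $X_i,X_{i+1},X_{i+2}$. In Steps 1 and 2 we fix a perpetually EF1 allocation and apply Lemma~\ref{lem:layered}. At the end of each of rounds 1--4, envy is determined by the offsets alone. Rounds 1 and 2 together contribute at most $5$ to the offset of a bundle, and rounds 1, 2 and 4 together at most $15$.

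\paragraph{\textbf{Step 1: Every player of type $i$ gets $X_i$.}}
Suppose not. Draw an arc $i\to j$ for each player of type $i$ who holds $X_j$ with $j\ne i$. Every vertex has equal in-degree and out-degree, so there is a directed cycle of length $2$ or $3$. Let $C$ be the set of players that correspond to its arcs.

The following statements hold both after round 3 and after round 4. A member of $C$ of type $i$ envies all holders of $X_i$, so $C$ forms a cycle of envy. Moreover, every player is envied by a member of $C$. This is clear if $|C|=3$. If $|C|=2$, the two types are $i$ and $i+1$ for some $i$. The member of type $i+1$ holds $X_i$, for which her offset is $0$, so she also envies the holders of $X_{i+2}$. Therefore every nonempty closed set contains $C$.

It follows that all members of $C$ receive both $Y$ and $W$. At least $2k$ players hold the same round-3 item as some member of $C$, and at least $k$ of them do not hold $Y$. After round 4, each of the latter envies a member of $C$, since $10>5$. So they too receive $W$. This requires more than $k$ copies of $W$, a contradiction.

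\paragraph{\textbf{Step 2: $k$ is even.}}
By Step 1, round 3 serves type 2, then type 3, then type 1. Call the $k$ holders of $B$ \emph{early}, and the other players \emph{late}. Lemma~\ref{lem:layered} gives:
\begin{description}
\item[(A1)] After round 1, no late player envies an early player.
\item[(A2)] After round 2, no player of type 1 envies a player of another type, and no player of type 3 envies a player of type 2.
\end{description}
All players of type 2 are late. Otherwise some player of type 3 would be late, and would envy an early player of type 2, contrary to (A2). No early player holds $P$. Otherwise some player of type 2 would lack $P$, contrary to (A1).

If a player of type 1 lacks $P$, then a player of another type holds $P$. By (A2), the former has offset at least $3$ after round 2, so she holds $Q$ and $B$. Thus, for some $z$, type 1 consists of $z$ early holders of $Q$ and $k-z$ late holders of $P$. Type 3 then has $k-z$ early players and $z$ late players.

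If $z=k$, then the players of type 3 are late and lack $Q$, contrary to (A1). So $z<k$, and some player of type 1 has offset exactly $3$ after round 2. By (A2), no early player of type 3 holds $Q$. Hence these $k-z\ge1$ players hold $R$. By (A1), no player of type 2 holds $Q$.

So the $k$ copies of $Q$ are held by the $z$ early players of type 1 and by some of the $z$ late players of type 3. In particular $z>0$, so there is an early holder of $Q$. By (A1), all late players of type 3 hold $Q$. Therefore $k=2z$.

\paragraph{\textbf{Step 3: An allocation for even $k$.}}
Split each type into two halves, which receive the following goods in rounds 1 and 2:
\[
\text{type 1: } (Q,B),\,(P,B');\qquad
\text{type 2: } (P,B'),\,(R,B');\qquad
\text{type 3: } (Q,B'),\,(R,B).
\]
The early players hold $Q$ or $R$, and every late player weakly prefers her own first good to both. So (A1) holds. After round 2, a player of type 1 has offset at least $3$, and assigns offset at most $3$ to the bundles of the other types. A player of type 3 assigns offset $0$ to the bundles of type 2. So (A2) holds.

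Give $X_i$ to type $i$. After rounds 3 and 4 there is no envy between different types, since $20>15$. So we may give $Y$ and $W$ to type 1, and $Y'$ to the others. By Lemma~\ref{lem:layered}, the allocation is perpetually EF1.
\qed
\end{proof}

Cookson, Ebadian and Shah \cite[Table~1]{CES} leave open whether EF1 after every day can be guaranteed when all players rank the goods in the same way. Layering shows that it cannot.

\begin{theorem}
\label{thm:ranking}
There is an instance with three players, positive values and a common ranking of all the goods, whose $k$-replica has no complete perpetually EF1 allocation for any odd $k$. In particular, this holds for $k=1$.
\end{theorem}
\begin{proof}
List the goods of Table~\ref{tab:parity}, counting copies, as $g_1,\ldots,g_{13}$ in order of arrival. Choose $\Lambda>\sum_r\max_i v_i(g_r)$. The new instance has $13$ rounds of two days each. The first day of round $r$ has one good $U_r$, worth $\Lambda r+v_i(g_r)$ to player $i$. The second day has two copies of a good worth $\Lambda r$ to everyone. This instance is layered. All players prefer later rounds to earlier ones, and prefer $U_r$ within round $r$, so their rankings coincide.

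Suppose that its $k$-replica has a perpetually EF1 allocation. In the $k$-replica of the old instance, give the copies of $g_r$ to the holders of $U_r$. By Lemma~\ref{lem:layered}(i), these are $k$ distinct players, and the envy just before $g_r$ arrives equals the envy at the start of round $r$ in the new instance. By Lemma~\ref{lem:layered}(ii), they form a closed set at that moment.

Fix players $i,j$ and a day of the old instance. Let $g_u$ be the last good so far that $j$ received and $i$ did not. If there is none, $i$ does not envy $j$. Otherwise, $i$ did not envy $j$ just before $g_u$ arrived, and has since received every later good that $j$ has. So deleting $g_u$ eliminates her envy. Thus the allocation of the old instance is perpetually EF1, and $k$ is even by Theorem~\ref{thm:parity}.
\qed
\end{proof}

\section{Unit Supplies and Long Horizons: Open Questions}
\label{sec:open}
The instances of Section~\ref{sec:parity} use different items on different days. When the same items recur daily, Theorem~\ref{thm:replica} gives perpetual EF1 in a suitable replica, for goods or chores and any fixed horizon. It does not settle the unreplicated case, which is raised in \cite{CES} for the unconstrained model.

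\begin{open}
If the same $n$ goods are assigned every day to $n$ players with different additive valuations, is there always an exact, perpetually EF1 repeated assignment?
\end{open}

By Theorem~\ref{thm:main}, a proof that the answer is negative must use integrality; it cannot rest only on counting arguments that are equally valid for lotteries.

Theorem~\ref{thm:parity} shows that the error in Theorem~\ref{thm:near}(a) cannot be zero. We do not know whether it must grow with the horizon.

\begin{open}
Does Theorem~\ref{thm:near}(a) hold with a bound independent of $T$? Can the lotteries of Theorem~\ref{thm:main} be computed in polynomial time?
\end{open}

\section{Related Work}
\label{sec:related}
\paragraph{Repeated fair assignment.}
Our starting point is the use of balanced permutation sequences by Adams and Segal-Halevi \cite{AS}. Their sequences do not depend on the valuations and give ordinal guarantees, but their condition for PROP1 fails when $n$ is large. Our sequences depend on the valuations and bound envy, and for them a large market is an advantage. We do not address their ordinal PROP2 question. Caragiannis and Narang \cite{CN} study EF1 on the last day when values depend on past use. Igarashi et al.\ \cite{ILNN} study repeated allocation with fairness overall and within single days.

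\paragraph{Temporal fair allocation.}
He et al.\ \cite{HPPZ} show that perpetual EF1 for goods is attainable with two players and can be unattainable with three. Theorem~\ref{thm:parity} extends their impossibility to arbitrarily large replicas. Elkind et al.\ \cite{ELLNT}, Cookson et al.\ \cite{CES}, and Choi, Li and Teh \cite{CLT} obtain positive results for two players or for restricted instances. Choi and Li \cite{CL} obtain perpetual EF1 for identical days when goods may be postponed by about $n/2$ days.

For general additive valuations, Chen \cite{Chen} obtains perpetual PROP1 for goods and for chores, and a $1/(n-1)$ approximation of perpetual EF1 for goods. These algorithms run in polynomial time and allocate every item. They work backwards in time, so that later choices determine earlier ones, as they do in our rankings \eqref{eq:key}. We keep EF1 exact for any number of players, and relax the supplies instead.

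\paragraph{One-shot allocation.}
Giving the next good to an unenvied player is due to Lipton et al.\ \cite{LMMS}. Biswas and Barman \cite{BB} let the players pick from each category in an order consistent with the envy graph. Both algorithms remove envy cycles by exchanging bundles, so they guarantee fairness only at the end. Theorem~\ref{thm:main} shows that, with lotteries, the picks can be coordinated so that no exchange is ever needed.

\paragraph{Large markets and near-feasibility.}
Budish \cite{Budish} attains one-shot EF1, together with efficiency properties, by allowing a bounded error in market clearing. Nguyen, Peivandi and Vohra \cite{NPV} round lotteries over bundles with small violations of supply. The scheme of applying Scarf's lemma and then rounding to a near-feasible solution is due to Nguyen and Vohra \cite{NV}, who use it for stable matching with couples. It builds on the connection between Scarf's lemma and fractional stable matchings found by Aharoni and Fleiner \cite{AF}. Our addition is the market for picking positions with the rankings \eqref{eq:key}, which turns one stability condition into fairness on all days at once.

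\end{document}
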